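# On the number of scenarios in ε-optimality theorems for robust fractional optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robust convex-concave fractional optimization problems with continuous data over a closed convex cone. We keep the hypotheses of Lee and Lee, except that the denominator need not be convex in its uncertain parameter. An optimality condition with $k$ scenarios then certifies the optimal value only up to a factor. Let $G(\gamma,k)$ be the worst such factor over all cones, in all dimensions, on which one scenario loses at most the factor $\gamma$.

For every fixed $\gamma\ge3$ we prove that $G(\gamma,k)=1+k^{-1/q(\gamma)+o(1)}$ as $k\to\infty$. The exponent $q(\gamma)$ is given exactly by a weighted triangle inequality in three real variables. For every fixed non-integer $t>0$ we prove the staircase law $G(\gamma,\lfloor\gamma^t\rfloor)\sim\gamma/\lceil t\rceil$ as $\gamma\to\infty$. We derive duality theorems with the same factors. Finally, an example answers an open question of Lee and Lee on $\epsilon$-weak duality in the negative.

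**MSC:** Primary 90C32; 90C46; secondary 46B07; 52A27

**Keywords:** fractional programming under uncertainty; robust duality; scenario reduction; convex cones; lower bounds

## 1 Introduction

In a robust fractional optimization problem one minimizes the worst value that a ratio takes over a set of scenarios.

Duality theorems whose dual problem selects a single scenario were proved for robust convex programs in [2, 3], and for robust fractional programs in [4]. Lee and Lee treated $\epsilon$-solutions of convex problems in [5] and of fractional problems in [1]. Their single-scenario conditions require the denominator to be convex in its uncertain parameter. They also asked whether these conditions lead to $\epsilon$-weak duality [1, Remark 4.1].

Without this convexity, several scenarios are needed. Helly's theorem bounds their number in terms of the dimension [6]. Goerigk and Khosravi [7] gave instance-dependent guarantees for scenario reduction over the orthant. Extending [8], Saunderson [9] sparsified sums in a cone with barrier parameter $\nu$ to $O(\nu^2/\epsilon^2)$ terms. Liu and Friedland improved this to $O(\nu/\epsilon^2)$; see [10, Section 3.5]. By Lemma 2.1 below, such bounds also count scenarios. In normed spaces, dimension-free approximation by short convex combinations is governed by Rademacher type [11, 12].

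Our aim is to find how far the theorems of [1] extend to nonconvex uncertainty in the denominator, when all that is known about the cone is its loss with one scenario.

Consider the problem

$$
\text{(RFP)}\qquad \min\ \varphi(x):=\max_{(u,v)\in\mathcal U\times\mathcal V}\frac{f(x,u)}{g(x,v)}\quad\text{s.t. } x\in A,
$$

where $A:=\{x\in C\mid h_i(x,w_i)\le0,\ \forall w_i\in\mathcal W_i,\ i=1,\dots,m\}$ and $C\subseteq\mathbb R^n$ is a closed convex cone. We call (RFP) *admissible* if the following conditions hold.

- The sets $\mathcal U,\mathcal V,\mathcal W_i$ are nonempty convex compact subsets of Euclidean spaces, and $f,g,h_i$ are finite and continuous everywhere.
- The functions $f(\cdot,u)$ and $h_i(\cdot,w_i)$ are convex, and $g(\cdot,v)$ and $f(x,\cdot)$ are concave.
- We have $f\ge0$ on $C\times\mathcal U$, $g>0$ on $C\times\mathcal V$, and $A\ne\emptyset$.
- With $C^*$ the negative dual cone of $C$, the following set is closed and convex:

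$$
\bigcup_{w_i\in\mathcal W_i,\ \lambda_i\ge0}\operatorname{epi}\Big(\sum_{i=1}^m\lambda_ih_i(\cdot,w_i)\Big)^*+C^*\times\mathbb R_+.\tag{1}
$$

We do not assume that $g(x,\cdot)$ is convex. Put $\rho:=\inf_A\varphi$. A point $\bar x\in A$ is an *$\epsilon$-solution* if $\varphi(\bar x)\le\rho+\epsilon$.

A *$k$-scenario certificate of level $r\ge0$* consists of $u\in\mathcal U$, $v_1,\dots,v_k\in\mathcal V$, a probability vector $\mu$, $w_i\in\mathcal W_i$ and $\lambda_i\ge0$ such that

$$
L(x):=f(x,u)-r\sum_{j=1}^k\mu_jg(x,v_j)+\sum_{i=1}^m\lambda_ih_i(x,w_i)\ge0\quad\text{for all }x\in C.\tag{2}
$$

It implies $r\le\rho$. Hence it proves that every $\bar x\in A$ with $\varphi(\bar x)\le r+\epsilon$ is an $\epsilon$-solution. For $k=1$, (2) is the condition in [1, Theorem 3.1].

Let $\Gamma_k(C)$ be the least $a\ge1$ such that every admissible problem over $C$ has a $k$-scenario certificate of level $\rho/a$. We study

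$$
G(\gamma,k):=\sup\{\Gamma_k(C)\mid\Gamma_1(C)\le\gamma\},
$$

where $C$ ranges over closed convex cones of all dimensions.

For $q\ge2$ and $p=q/(q-1)$, let

$$
D(x,y):=\frac{|x|^p}{p}+\frac{|y|^p}{q}-x\operatorname{sgn}(y)|y|^{p-1}
$$

be the Bregman distance of $|x|^p/p$ on $\mathbb R$. Let $\Lambda(q)$ be the infimum of $\alpha^2+\beta^2$ over all $\alpha,\beta\ge0$ such that

$$
\sqrt{D(x,z)}\le\alpha\sqrt{D(x,y)}+\beta\sqrt{D(y,z)}\quad\text{for all }x,y,z\in\mathbb R.\tag{3}
$$

For $\gamma\ge3$ define

$$
q(\gamma):=\max\{q\ge2\mid\Lambda(q)\le\gamma-1\}.\tag{4}
$$

We determine $G$ in two regimes.

- **Exact exponent (Theorem 4.1).** For each fixed $\gamma\ge3$, the least $k$ with $G(\gamma,k)\le1+\epsilon$ is $\epsilon^{-q(\gamma)+o(1)}$ as $\epsilon\to0$.
- **Staircase law (Theorem 4.3).** For each fixed non-integer $t>0$, we have $G(\gamma,\lfloor\gamma^t\rfloor)\sim\gamma/\lceil t\rceil$ as $\gamma\to\infty$.

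Thus, in the worst case and to first order, $\gamma^{0.99}$ scenarios are no better than one. With $\gamma^{1.01}$ scenarios the factor is halved, and $\gamma^{1.99}$ scenarios gain nothing more.

Section 3 proves the upper bounds, and Section 4 constructs cones that match them. Section 5 gives the duality theorems and answers the question in [1].

## 2 Preliminaries

We write $\operatorname{co}$ for the convex hull, $f^*$ for the conjugate function, $\partial_\epsilon$ for the $\epsilon$-subdifferential, $\delta_C$ for the indicator function, and $N_C^\epsilon:=\partial_\epsilon\delta_C$. Logarithms are natural. The letters $\sigma_i$ denote independent uniform random signs, and $1/p+1/q=1$ throughout.

The letter $K$ denotes a finite-dimensional closed convex pointed cone, and $x\preceq y$ means $y-x\in K$. For $e\in K\setminus\{0\}$, let $X_e$ be the space of all $x$ with $-te\preceq x\preceq te$ for some $t$. On this space put

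$$
\tau_e(x):=\min\{t\in\mathbb R\mid x\preceq te\},\qquad\|x\|_e:=\max\{\tau_e(x),\tau_e(-x)\}.
$$

Then $\|\cdot\|_e$ is a norm, and $\tau_e$ is sublinear and $1$-Lipschitz.

Let $\gamma_k(K)$ be the least $a\ge1$ with the following property: whenever $e$ is a convex combination of finitely many $z_i\in K$, some convex combination $z$ of at most $k$ of them satisfies $z\preceq ae$. This number is finite by Carathéodory's theorem, and the least value exists by compactness. When we write $e=\sum_i\pi_iz_i$, the weights are positive and sum to $1$. The case $e=0$ is trivial, since then every $z_i$ is $0$.

Let $K_C$ be the cone of affine functions on $\operatorname{span}C$ that are nonnegative on $C$. It is closed and pointed. It equals $C^+\times\mathbb R_+$, where $C^+$ consists of its linear members.

The first proposition is the robust Farkas lemma for a denominator without uncertainty, with the epigraphs written out.

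**Proposition 2.1** [1, Lemma 3.1] *Let (RFP) be admissible. Let $g_0:\mathbb R^n\to\mathbb R$ be concave, with $\max_{u\in\mathcal U}f(\cdot,u)\ge g_0$ on $A$. Then there are $u\in\mathcal U$, $w_i\in\mathcal W_i$, $\lambda_i\ge0$ and an affine function $\ell$ such that $\ell\ge g_0$ on $\mathbb R^n$ and $f(\cdot,u)+\sum_i\lambda_ih_i(\cdot,w_i)\ge\ell$ on $C$.*

**Proposition 2.2** (see [1, Proposition 2.4]) *Let $g_v:\mathbb R^n\to\mathbb R$ be concave functions with finite infimum. The set of affine majorants of $\inf_vg_v$ is the closed convex hull of the affine majorants of the individual $g_v$.*

**Proposition 2.3** (Pisier [13]) *Let $1<p<2$, $0<\delta<1$ and $d\ge1$. There is $c=c(p,\delta,d)$ with the following property. Suppose that a normed space $X$ admits no linear map $T:\mathbb R^d\to X$ with $(1-\delta)\|x\|_p\le\|Tx\|\le\|x\|_p$ for all $x$. Then every finite family in $X$ satisfies*

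$$
\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le c\Big(\sum_i\|x_i\|^p\Big)^{1/p}.\tag{5}
$$

Pisier proves this with symmetric $p$-stable variables in place of the signs. Jensen's inequality then gives (5).

**Proposition 2.4** (see [14, 15]) (i) *Let $Y$ be a sum of independent variables with values in $[0,b]$, and let $\mathbb EY\le M$. Then $\mathbb P(Y\ge(1+\kappa)M)\le\exp(-\kappa^2M/(3b))$ for $0<\kappa\le1$.*

(ii) *If a function of independent variables changes by at most $c_i$ when the $i$th variable changes, then its variance is at most $\frac14\sum_ic_i^2$.*

We first transform the question on certificates into a question on cones.

**Lemma 2.1** *For every closed convex cone $C$ and every $k\ge1$, we have $\Gamma_k(C)=\gamma_k(K_C)$.*

*Proof* ($\le$) Let (RFP) be admissible. If $\rho=0$, take $\lambda=0$ in (2). Otherwise, apply Proposition 2.1 to $\rho\min_vg(\cdot,v)$. We obtain an affine function $\ell\ge\min_vg(\cdot,v)$ such that

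$$
f(\cdot,u)+\sum_i\lambda_ih_i(\cdot,w_i)\ge\rho\ell\quad\text{on }C.
$$

By Proposition 2.2 and Carathéodory's theorem, $\ell$ is a limit of convex combinations $\sum_{j=1}^{n+2}\pi_j^s\ell_j^s$ of affine functions $\ell_j^s\ge g(\cdot,v_j^s)$. The terms $\pi_j^s\ell_j^s$ are uniformly bounded below on the unit ball and their sum converges, so they are bounded. Along a subsequence,

$$
\pi_j^s\to\pi_j,\qquad v_j^s\to v_j,\qquad\pi_j^s\ell_j^s\to\tilde\ell_j\ge\pi_jg(\cdot,v_j).
$$

Discard the indices with $\pi_j=0$, for which $\tilde\ell_j\ge0$. For the others put $\ell_j:=\tilde\ell_j/\pi_j$. Then $\ell\ge\sum_j\pi_j\ell_j$ and $\ell_j\ge g(\cdot,v_j)$. In particular, each $\ell_j$ restricts to a member of $K_C$.

Hence a convex combination of at most $k$ of the $\ell_j$ is at most $\gamma_k(K_C)\ell$ on $C$. This gives (2) with $r=\rho/\gamma_k(K_C)$.

($\ge$) Suppose that every admissible problem over $C$ has a $k$-scenario certificate of level $\rho/a$. Let $e=\sum_{j=1}^M\pi_jz_j$ in $K_C$, and extend the $z_j$ affinely to $\mathbb R^n$. For $\delta>0$, let $\mathcal V$ be the unit simplex of $\mathbb R^M$, and put

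$$
f:=e+\delta,\qquad h_1:=-1,\qquad g(x,v):=\frac{\sum_jv_j(z_j(x)+\delta)}{\max\{\|v\|_\infty,1/M\}}.
$$

The set (1) is $C^*\times\mathbb R_+$, so this problem is admissible. The vertices of $\mathcal V$ show that $\rho\ge1$.

On $C$ we have $g(\cdot,v)\ge z_j$ whenever $v_j$ is a largest coordinate of $v$. So a certificate of level $\rho/a$ yields a convex combination $z$ of at most $k$ of the $z_j$ with $z\preceq a(e+\delta)$. Let $\delta\to0$ and use compactness. □

**Lemma 2.2** (i) *If $\gamma\ge2$ and $\gamma_1(K\times\mathbb R_+)\le\gamma$, then $\gamma_1(K)\le\gamma-1$.*

(ii) *If $e=\sum_i\pi_iz_i\ne0$ with $z_i\in K$, then $\sum_i\pi_i\|z_i\|_e\le\gamma_1(K)$.*

*Proof* (i) Let $e=\sum_i\pi_iz_i$ in $K$ and $0<\theta<1/\gamma$. Give $(z_i,0)$ the weight $(1-\theta)\pi_i$, and give $(0,1)$ the weight $\theta$. The point $(0,1)$ is not dominated by $\gamma$ times the mean. So some $z_i$ satisfies $z_i\preceq\gamma(1-\theta)e$. Let $\theta\to1/\gamma$.

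(ii) Let $S$ be the sum. Then $e$ is a convex combination of the points $Sz_i/\|z_i\|_e$ with $z_i\ne0$. Each has norm $S$, and one is dominated by $\gamma_1(K)e$. □

The sum in (ii) is a total sensitivity in the sense of [16]. Its relation to Minkowski asymmetry is studied in [17].

**Lemma 2.3** *The maximum in (4) exists for every $\gamma\ge3$, and $q(3)=2$.*

*Proof* The choices $y=z$ and $y=x$ in (3) force $\alpha,\beta\ge1$. For $q=2$ the pair $(1,1)$ works, so $\Lambda(2)=2$.

The set of $(q,\alpha,\beta)$ satisfying (3) is closed. Hence $\Lambda(q)$ is attained when finite, and the set in (4) is closed.

By the Cauchy–Schwarz inequality, $D(x,z)\le\Lambda(q)(D(x,y)+D(y,z))$. The triple $(t,1,-1)$ gives $\liminf_{q\to\infty}\Lambda(q)\ge t$ for every $t>1$. So the set in (4) is bounded.

Finally, the triple $(1,0,-1)$ gives $\sqrt2\le\alpha/\sqrt p+\beta/\sqrt q$. This excludes $\alpha=\beta=1$ when $q>2$. □

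## 3 ε-Optimality theorems

In this section we prove that certificates with few scenarios exist. We begin by turning a failure of (3) into a finite configuration in $\ell_p$.

**Lemma 3.1** *Let $q\ge2$ and $1\le\gamma<\Lambda(q)$. There are $N$ and $\xi_1,\dots,\xi_N\in\mathbb R^{N+1}$ such that, with $\bar\xi:=\frac1N\sum_j\xi_j$ and $\bar t:=\frac1N\sum_j\|\xi_j\|_p$,*

$$
\|\xi_i-\gamma\bar\xi\|_p>\gamma\bar t-\|\xi_i\|_p,\qquad i=1,\dots,N.\tag{6}
$$

*Proof* To each triple of distinct reals $x,y,z$, associate the positive vector $\omega=(a,b)^T$ given by

$$
a^2=\frac{D(x,y)}{D(x,z)},\qquad b^2=\frac{D(y,z)}{D(x,z)}.
$$

We claim that some convex combination of the matrices $\omega\omega^T$ has largest eigenvalue less than $1/\gamma$.

Suppose not. Separate their convex hull from the open convex set of symmetric matrices with largest eigenvalue less than $1/\gamma$. We get a positive semidefinite $Q$ of trace $1$ such that, for every $\omega$,

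$$
1/\gamma\le\omega^TQ\omega\le\big(\sqrt{Q_{11}}\,a+\sqrt{Q_{22}}\,b\big)^2.
$$

By continuity, (3) then holds for all triples with $\alpha^2=\gamma Q_{11}$ and $\beta^2=\gamma Q_{22}$. This contradicts $\gamma<\Lambda(q)$.

Make the weights rational and repeat the triples. We obtain triples $(x_i,y_i,z_i)$, $i=1,\dots,N$, for which the largest eigenvalue $\kappa$ of $\frac1N\sum_i\omega_i\omega_i^T$ satisfies $\kappa+1/N<1/\gamma$. This matrix has positive entries, so $\kappa$ has a positive eigenvector $\omega_0$. With $s_i:=\langle\omega_i,\omega_0\rangle>0$, we have

$$
\frac1N\sum_j\langle\omega_i,\omega_j\rangle s_j=\kappa s_i.
$$

Since $D$ is homogeneous, we may rescale each triple so that $D(x_i,z_i)=1/(a_ib_i)$, without changing $\omega_i$. Let $X_i$ and $Z_i$ be obtained from $(y_1,\dots,y_N)$ by replacing the $i$th coordinate with $x_i$ and $z_i$, respectively. Extend $D$ to vectors by summing over the coordinates, and put $M_{ij}:=D(X_j,Z_i)$. Then

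$$
M_{ii}=\frac1{a_ib_i},\qquad M_{ij}=\frac{a_j}{b_j}+\frac{b_i}{a_i}=\frac{\langle\omega_i,\omega_j\rangle}{a_ib_j}\quad(j\ne i).
$$

With $c_j:=b_js_j$, it follows that

$$
\frac\gamma N\sum_jc_jM_{ij}\le\gamma\Big(\kappa+\frac1N\Big)\frac{s_i}{a_i}<c_iM_{ii}.\tag{7}
$$

For $R>0$ put $\xi_j:=c_j(R,X_j)$ and $\zeta_i:=(R^{p-1},\operatorname{sgn}(Z_i)|Z_i|^{p-1})$, with coordinatewise operations. As $R\to\infty$,

$$
(R^p+\|X_j\|_p^p)^{1/p}(R^p+\|Z_i\|_p^p)^{1/q}-R^p\to\frac{\|X_j\|_p^p}p+\frac{\|Z_i\|_p^p}q.
$$

Therefore $\|\xi_j\|_p\|\zeta_i\|_q-\langle\zeta_i,\xi_j\rangle\to c_jM_{ij}$. For large $R$, the strict inequality (7) gives

$$
\langle\zeta_i,\gamma\bar\xi-\xi_i\rangle>(\gamma\bar t-\|\xi_i\|_p)\|\zeta_i\|_q.
$$

Hölder's inequality now yields (6). □

**Lemma 3.2** *Let $q>2$ and $1\le\gamma<\Lambda(q)$. There is $c=c(q,\gamma)$ such that $X_e$ satisfies (5) whenever $\gamma_1(K)\le\gamma$ and $e\in K\setminus\{0\}$.*

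*Proof* Take the vectors of Lemma 3.1 and put $\chi_i:=\xi_i-\gamma\bar\xi$. Choose $\delta\in(0,1)$, and then an integer $b$, such that

$$
(1-\delta)\|\chi_i\|_p-\delta>\gamma\bar t-\|\xi_i\|_p\ \text{ for all }i,\qquad4b^{1-2/p}\sum_i\|\chi_i\|_2^2\le\delta^2.
$$

The second choice is possible because $p<2$. By Proposition 2.3, it suffices to exclude a linear map $T:\mathbb R^{(N+1)\times b}\to X_e$ with $(1-\delta)\|x\|_p\le\|Tx\|_e\le\|x\|_p$.

Suppose that $T$ exists. For random signs $\sigma=(\sigma_{sl})$, define

$$
T_\sigma\xi:=b^{-1/p}\,T\big((\sigma_{sl}\,\xi(s))_{s,l}\big),\qquad\xi\in\mathbb R^{N+1},
$$

where $\xi(s)$ is the $s$th coordinate of $\xi$. The map $T_\sigma$ satisfies the same norm bounds as $T$.

The variable $Y_i:=\tau_e(T_\sigma\chi_i)-\tau_e(-T_\sigma\chi_i)$ is odd in $\sigma$, so it has mean zero. Changing $\sigma_{sl}$ changes it by at most $4b^{-1/p}|\chi_i(s)|$. By Proposition 2.4(ii), $\mathbb E\sum_iY_i^2\le\delta^2$. Fix $\sigma$ with $|Y_i|\le\delta$ for all $i$. Then

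$$
\tau_e(T_\sigma\chi_i)\ge\|T_\sigma\chi_i\|_e-\delta>\gamma\bar t-\|\xi_i\|_p.
$$

The points $z_j:=\|\xi_j\|_p\,e+T_\sigma\xi_j$ lie in $K$. Their average $\bar z$ satisfies

$$
\gamma\bar z-z_i=(\gamma\bar t-\|\xi_i\|_p)e-T_\sigma\chi_i\notin K\quad\text{for every }i.
$$

This contradicts $\gamma_1(K)\le\gamma$. □

We now apply Maurey's sampling argument [11], with importance weights as in [16].

**Theorem 3.1** (ε-Optimality theorem) *Let $\gamma\ge3$ and $q>q(\gamma)$. There is $c=c(q,\gamma)$ such that*

$$
G(\gamma,k)\le1+ck^{-1/q}\quad\text{for all }k\ge1.
$$

*Proof* Let $\Gamma_1(C)\le\gamma$, and let $e=\sum_i\pi_iz_i\ne0$ in $K_C=C^+\times\mathbb R_+$. Lemmas 2.1 and 2.2(i) give $\gamma_1(C^+)\le\gamma-1<\Lambda(q)$.

The space $X_e$ is the product, with the maximum norm, of a space covered by Lemma 3.2 and a line. Either factor may be absent. So $X_e$ satisfies (5) with a constant $c_0$ depending only on $q$ and $\gamma$.

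Put $M:=\sum_i\pi_i(1+\|z_i\|_e)$. By Lemma 2.2(ii), $M\le1+\gamma$. Let $t_i:=M/(1+\|z_i\|_e)$, and draw indices $i_1,\dots,i_k$ independently with probabilities $\pi_i/t_i$. The variables $t_{i_l}z_{i_l}$ and $t_{i_l}$ have means $e$ and $1$, and both have norm at most $M$. Symmetrization with (5), and a variance estimate, give

$$
\mathbb E\Big\|\frac1k\sum_lt_{i_l}z_{i_l}-e\Big\|_e\le2c_0Mk^{-1/q},\qquad\mathbb E\Big|\frac1k\sum_lt_{i_l}-1\Big|\le Mk^{-1/2}.
$$

So for some outcome both errors are at most $\epsilon:=(2c_0+1)(1+\gamma)k^{-1/q}$. If $\epsilon\le1/2$, then

$$
\frac{\sum_lt_{i_l}z_{i_l}}{\sum_lt_{i_l}}\preceq\frac{1+\epsilon}{1-\epsilon}\,e\preceq(1+4\epsilon)e.
$$

If $\epsilon>1/2$, one term already gives the factor $\gamma\le1+2\gamma\epsilon$. Lemma 2.1 completes the proof. □

Theorem 3.1 does not control the dependence of $c$ on $\gamma$, so the range where $k$ is a power of $\gamma$ needs another argument. We iterate the one-scenario property along a tree, in the spirit of James's blocking argument [18].

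Let $\gamma\ge3$, let $N\ge2\gamma$ be an integer, and put

$$
a_+:=\frac1{N+N/\gamma-2},\qquad a_-:=\Big(\frac N\gamma-1\Big)a_+,\qquad\theta:=\frac{\gamma-1}{\gamma+1-2\gamma/N}.
$$

A *marking* of the complete $N$-ary tree of depth $j\ge1$ chooses one child of each internal node. It assigns to a leaf $l$ the coefficient $c_l:=(-a_-)^ia_+^{j-i}$, where $i$ counts the chosen nodes on the path from the root to $l$.

**Lemma 3.3** (i) *There are at most $N^{2N^{j-1}}$ markings. For each of them, $|c_l|\le\gamma^{-j}$ and at most $jN^{j-1}$ coefficients are negative. Moreover,*

$$
\sum_{c_l>0}c_l=\frac{1+\theta^j}2,\qquad\sum_{c_l<0}|c_l|=\frac{1-\theta^j}2.
$$

(ii) *If $\gamma_1(K)\le\gamma$ and a point $y_l\in K$ is given at each leaf, then some marking satisfies $\sum_lc_ly_l\in K$.*

*Proof* (i) The tree has at most $2N^{j-1}$ internal nodes, and $0<a_\pm\le1/\gamma$. Exactly $(N-1)^j$ paths avoid all chosen nodes, and $N^j-(N-1)^j\le jN^{j-1}$. Finally, $(N-1)a_++a_-=1$ and $(N-1)a_+-a_-=\theta$. Hence $\sum_l|c_l|=1$ and $\sum_lc_l=\theta^j$.

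(ii) For any $y_1,\dots,y_N\in K$ there is an index $i$ with $y_i\preceq\frac\gamma N\sum_sy_s$. This means that

$$
a_+\sum_{s\ne i}y_s-a_-y_i\in K.
$$

Work upwards from the leaves. At each node choose such a child $i$, and attach the displayed point to the node. The root receives $\sum_lc_ly_l$. □

The next proof uses a conditioning and union bound familiar from sample compression [19].

**Theorem 3.2** (ε-Optimality theorem) *Let $\gamma\ge3$, $0<\eta<1/2$ and $N:=\lceil\gamma/\eta\rceil$, and let $j\ge1$ be an integer. If*

$$
k\ge104\,j\,\eta^{-3}\exp(6j/\gamma)\,(N^2/\gamma)^{j-1}\log N,\tag{8}
$$

*then $G(\gamma,k)\le\coth\big((1-2\eta)j/\gamma\big)$.*

*Proof* Put $X:=(1-\eta)j/\gamma$, $X':=(1-2\eta)j/\gamma$, $a:=\coth X'$, and

$$
\kappa:=\frac{\sinh(X-X')}{\sinh(X+X')}\in(0,1).
$$

Since $s\le\sinh s\le s\exp(s)$ for $s\ge0$, we have $\kappa\ge\frac\eta2\exp(-2j/\gamma)$.

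We can write $\theta=(1-x)/(1+x)$ with $x=(1-\gamma/N)/(\gamma-\gamma/N)\ge(1-\eta)/\gamma$. Hence $\theta^j\le\exp(-2X)$, and

$$
a=\frac{1+\kappa}{1-\kappa}\coth X\ge\frac{1+\kappa}{1-\kappa}\cdot\frac{1+\theta^j}{1-\theta^j}.\tag{9}
$$

Let $b:=\lfloor12\kappa^{-3}(N/\gamma)^{j-1}\log N\rfloor+1$. By (8), $jN^{j-1}b\le k$.

Let $\gamma_1(K)\le\gamma$ and $e=\sum_i\pi_iz_i\ne0$ in $K$. Suppose that no convex combination of at most $k$ of the $z_i$ is dominated by $ae$. For each index set $S$ with $1\le|S|\le k$, strictly separate $\operatorname{co}\{z_i\mid i\in S\}$ from $ae-K$. This gives a linear functional $\phi_S$, nonnegative on $K$, with $\phi_S(z_i)>a\phi_S(e)$ for $i\in S$. Since $\phi_S(e)\ge\pi_i\phi_S(z_i)>0$, we may normalize so that $\phi_S(e)=1$.

Let $I:=\{i\mid\|z_i\|_e\le\gamma/\kappa\}$. Lemma 2.2(ii) gives $\sum_{i\in I}\pi_i\ge1-\kappa$. At each leaf $l$, draw $b$ indices from $I$ with probabilities proportional to $\pi_i$, all draws being independent. Let $y_l$ be the average of the corresponding $z_i$.

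Fix a marking. Let $S$ be the set of indices drawn at its leaves with $c_l<0$. Then $1\le|S|\le k$. Conditionally on these draws,

$$
Y:=\sum_{c_l>0}c_l\,\phi_S(y_l)
$$

is a sum of independent variables with values in $[0,\gamma^{1-j}/(\kappa b)]$. Its conditional mean is at most

$$
M:=\frac{1+\theta^j}{2(1-\kappa)}\ge\frac12.
$$

By Proposition 2.4(i),

$$
\mathbb P\big(Y\ge(1+\kappa)M\big)\le\exp(-\kappa^3b\gamma^{j-1}/6)<N^{-2N^{j-1}}.
$$

So there is an outcome for which $Y<(1+\kappa)M$ holds for all markings at once. For this outcome take the marking of Lemma 3.3(ii), together with its set $S$. By (9),

$$
0\le\phi_S\Big(\sum_lc_ly_l\Big)<(1+\kappa)M-a\,\frac{1-\theta^j}2\le0.
$$

This contradiction shows that $\gamma_k(K)\le a$. Apply Lemma 2.1. □

## 4 Lower bound theorems

Both lower bounds come from one construction. Let $\psi$ be an odd increasing homeomorphism of $\mathbb R$ with $\psi(1)=1$. In this section we put

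$$
\Phi(x):=\int_0^x\psi(t)\,dt,\qquad D(x,y):=\Phi(x)-\Phi(y)-\psi(y)(x-y).
$$

The choice $\Phi(x)=|x|^p/p$ gives the function $D$ of Section 1.

**Lemma 4.1** *Suppose that $D$ satisfies (3) with constants $\alpha,\beta$. For each $d\ge1$ there is a closed convex cone $C\subseteq\mathbb R^{d+2}$ with $\Gamma_1(C)\le\alpha^2+\beta^2+1$ such that, for all $k\ge1$ and $T>0$,*

$$
\Gamma_k(C)\ge\frac{R+1}{R-1+2k/d},\qquad\text{where }R:=\frac{\Phi(T)+d(1-\Phi(1))}T.\tag{10}
$$

*Proof* Put $F(x):=\sum_{i=1}^d\Phi(x_i)$, and extend $D$ to $\mathbb R^d$ by summing over the coordinates. By Minkowski's inequality, (3) remains true. As before, $\alpha,\beta\ge1$.

For $y\in\mathbb R^d$, define a linear functional on $\mathbb R\times\mathbb R^d\times\mathbb R$ by

$$
H_y(t,x,h):=h-tF(y)-\langle\nabla F(y),x-ty\rangle.
$$

Let $K$ be the closed convex cone on which $t$ and all the $H_y$ are nonnegative. Since $\nabla F$ is onto, $K$ consists exactly of the points

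$$
z=(t,\,tx,\,tF(x)+s),\qquad t,s\ge0,\ x\in\mathbb R^d.
$$

At such a point, $H_y(z)=tD(x,y)+s$. The cone $K$ is pointed, so its positive dual cone $C$ is full-dimensional and $K_C=K\times\mathbb R_+$.

We first bound $\Gamma_1(C)$. Let $e=\sum_i\pi_iz_i=(t_0,t_0y,t_0F(y)+s_0)$ in $K$, and let $t_i$ be the first coordinate of $z_i$. Write $H_y(z_i)=a_is_0$ and $t_i=b_it_0$. Here we take $a_i=0$ if $s_0=0$, and $b_i=0$ if $t_0=0$. Then $\sum_i\pi_ia_i\le1$ and $\sum_i\pi_ib_i\le1$.

For every $y'\in\mathbb R^d$, inequality (3), the bound $\alpha\ge1$ and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
H_{y'}(z_i)&\le\Big(\alpha\sqrt{H_y(z_i)}+\beta\sqrt{t_iD(y,y')}\Big)^2\\
&\le(\alpha^2a_i+\beta^2b_i)\big(s_0+t_0D(y,y')\big)=(\alpha^2a_i+\beta^2b_i)H_{y'}(e).
\end{aligned}
$$

Also $t_i\le\beta^2b_it_0$. Hence $z_i\preceq(\alpha^2a_i+\beta^2b_i)e$.

In $K\times\mathbb R_+$ the last coordinate contributes one more ratio of mean at most $1$. Averaging over $i$ gives $\gamma_1(K_C)\le\alpha^2+\beta^2+1$.

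For (10), take $z_i:=(1,T\mathbf e_i,\Phi(T))\in K$ for $i=1,\dots,d$, where $\mathbf e_i$ are the coordinate vectors. Let $e$ be their average. Given a nonempty set $S$ of at most $k$ indices, let $y$ equal $-1$ on $S$ and $1$ elsewhere. Then $H_y(z_i)=T(R+1)$ for $i\in S$, and $H_y(z_i)=T(R-1)$ otherwise.

So $H_y(e)\le T(R-1+2k/d)$, while $H_y=T(R+1)$ on $\operatorname{co}\{z_i\mid i\in S\}$. Lemma 2.1 now gives both assertions. □

**Theorem 4.1** (Exact exponent) *Let $\gamma\ge3$. Then*

$$
G(\gamma,k)\ge1+(2k)^{-1/q(\gamma)}\quad\text{for all }k\ge1,
$$

*and*

$$
\lim_{k\to\infty}\frac{\log(G(\gamma,k)-1)}{\log k}=-\frac1{q(\gamma)}.
$$

*Proof* Let $q=q(\gamma)$ and $\Phi(x)=|x|^p/p$. By (4) and the proof of Lemma 2.3, inequality (3) holds with $\alpha^2+\beta^2\le\gamma-1$.

Apply Lemma 4.1 with $d=2k$ and $T=d^{1/p}$. Then $\Gamma_1(C)\le\gamma$ and $R=d^{1/q}$, and (10) gives the lower bound. The limit follows from this bound and Theorem 3.1. □

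For the second lower bound we replace the power function by a function $\psi$ that grows in short, widely separated steps. Inequality (11) below is a variant of the Beurling–Ahlfors quasisymmetry condition [20].

**Theorem 4.2** *There is an absolute constant $\gamma_0$ with the following property. If $\gamma\ge\gamma_0$ and $j,k\ge1$ are integers with $k\le(\gamma/\log^5\gamma)^j$, then*

$$
G(\gamma,k)\ge\coth\Big(\Big(1+\frac{12}{\log\gamma}\Big)\frac j\gamma\Big).
$$

*Proof* All estimates below hold for large $\gamma$, uniformly in $j$. Put

$$
\eta:=\frac1{\log\gamma},\quad P:=\eta\gamma,\quad B:=(1-4\eta)\gamma,\quad\delta:=\frac2B,\quad s:=3P+2,\quad b:=\frac{\eta\delta}{\log P}.
$$

Let $\omega:\mathbb R\to\mathbb R$ be continuous and piecewise linear, with $\omega(0)=0$. Its slope is $b+\delta$ on the intervals $[l\log P-1,\,l\log P]$, $l\in\mathbb Z$, and is $b$ elsewhere. Define

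$$
\psi(x):=\operatorname{sgn}(x)\exp\big(\omega(\log|x|)\big),\qquad\psi(0):=0.
$$

This is an odd increasing homeomorphism with $\psi(1)=1$. It satisfies $\psi(Px)\ge(1+\delta)\psi(x)$ for $x>0$.

We claim that, for all $y\in\mathbb R$ and $t>0$,

$$
\psi(y)-\psi(y-t)\le B\big[\psi(y+st)-\psi(y)\big].\tag{11}
$$

If $|y|\le2t$, the left side is at most $2\psi(3t)$. The bracket is at least $\psi(3Pt)-\psi(3t)\ge\delta\psi(3t)$, so (11) holds.

If $|y|>2t$, then $|x|$ varies by a factor of at most $3$ on $[y-t,y+t]$. Almost everywhere,

$$
\psi'(x)=\omega'(\log|x|)\,\frac{\psi(|x|)}{|x|}.
$$

The first factor varies by a factor of at most $1+\delta/b\le1+\log^2\gamma$. The second varies by a factor of at most $3$, because $0<\omega'\le1$. Since $3(1+\log^2\gamma)\le B$ and $s\ge1$, (11) holds in this case too.

Let $x>y$ and $x':=y-(x-y)/s$. Integrating (11) over $0\le t\le(x-y)/s$ gives $sD(x',y)\le BD(x,y)$. By oddness the same holds for $x<y$. Since $x+sx'=(s+1)y$, every $z$ satisfies

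$$
D(x,z)+sD(x',z)=D(x,y)+sD(x',y)+(s+1)D(y,z).
$$

Hence $D(x,z)\le(B+1)D(x,y)+(s+1)D(y,z)$. So (3) holds with $\alpha^2=B+1$ and $\beta^2=s+1$, and

$$
\alpha^2+\beta^2+1=\gamma-\eta\gamma+5\le\gamma.
$$

Apply Lemma 4.1 with $T:=P^{j+1}/3$ and $d:=\lfloor\eta T\rfloor\ge\eta T/2$. The steep intervals cover a length of at most $j$ in $[0,\log T]$. Therefore

$$
\log\psi(T)\le j\delta+(j+1)\eta\delta\le(1+2\eta)j\delta.
$$

Since $\omega'\le2\delta$, we have $\psi(x)\ge x^{2\delta}$ on $[0,1]$, and so $1-\Phi(1)\le2\delta$. Together with $\Phi(T)\le T\psi(T)$, this gives

$$
R\le\exp\big((1+2\eta)j\delta\big)+2\eta\delta.
$$

Moreover, $\eta\delta d\ge\eta^3P^j/3\ge(\eta^5\gamma)^j\ge k$. The right side of (10) therefore equals $\coth X$, where

$$
\exp(2X)=\frac{R+k/d}{1-k/d}\le\exp\big((1+2\eta)j\delta\big)\frac{1+3\eta\delta}{1-\eta\delta}\le\exp\big((1+7\eta)j\delta\big).
$$

Thus

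$$
X\le\frac{1+7\eta}{1-4\eta}\cdot\frac j\gamma\le(1+12\eta)\frac j\gamma.
$$

Since $\coth$ is decreasing, the proof is complete. □

**Theorem 4.3** (Staircase law) *For every fixed non-integer $t>0$,*

$$
\lim_{\gamma\to\infty}\frac{G(\gamma,\lfloor\gamma^t\rfloor)}\gamma=\frac1{\lceil t\rceil}.
$$

*Moreover, $q(\gamma)=(\frac12+o(1))\gamma\log\gamma$ as $\gamma\to\infty$.*

*Proof* Put $\eta=1/\log\gamma$ and $j=\lceil t\rceil$, so that $j-1<t<j$. For large $\gamma$, the number $k=\lfloor\gamma^t\rfloor$ satisfies the hypotheses of both Theorem 3.2 and Theorem 4.2. Since $\coth x\sim1/x$ as $x\to0$, the limit follows.

Now fix a large $\gamma$ and let $j\to\infty$. Take the least admissible $k$ in Theorem 3.2 and the largest in Theorem 4.2. As $x\to\infty$, we have $\log(\coth x-1)=-2x+O(1)$. The limit in Theorem 4.1 therefore gives

$$
\frac{2(1-2\eta)}{\gamma\log(N^2/\gamma)+6}\le\frac1{q(\gamma)}\le\frac{2(1+12\eta)}{\gamma\log(\gamma/\log^5\gamma)},\qquad N=\lceil\gamma\log\gamma\rceil.
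$$

Both bounds are $(2+o(1))/(\gamma\log\gamma)$. □

**Remark 4.1** Whenever $q(\gamma)>2$, Theorem 4.1 shows that the barrier parameter in the bounds of [9, 10] cannot be replaced by any function of $\gamma$.

**Remark 4.2** We have not determined the factor $k^{o(1)}$ left open by Theorem 4.1. Nor have we determined the limit in Theorem 4.3 when $t$ is an integer.

## 5 ε-Duality theorems

With $L$ and its parameters as in (2), we formulate a $k$-scenario dual problem for (RFP):

$$
\begin{aligned}
\text{(RFD)}_k\quad\max\ \ &r\\
\text{s.t. }\ &0\in\partial_{\epsilon_0^1}\big(f(\cdot,u)\big)(y)+\partial_{\epsilon_0^2}\Big(-r\sum_{j=1}^k\mu_jg(\cdot,v_j)\Big)(y)\\
&\qquad+\sum_{i=1}^m\partial_{\epsilon_i}\big(\lambda_ih_i(\cdot,w_i)\big)(y)+N_C^{\epsilon_{m+1}}(y),\\
&\epsilon_0^1+\epsilon_0^2+\sum_{i=1}^{m+1}\epsilon_i\le L(y),\\
&y\in C,\quad r\ge0,\quad\epsilon_0^1,\epsilon_0^2,\epsilon_1,\dots,\epsilon_{m+1}\ge0.
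\end{aligned}
$$

**Theorem 5.1** (Weak duality theorem) *Let (RFP) be admissible. Then $\varphi(x)\ge r$ for every $x\in A$ and every feasible point of $(\mathrm{RFD})_k$.*

*Proof* Add the inequalities that define the approximate subdifferentials and the approximate normal set. For $x\in C$ we obtain

$$
L(x)\ge L(y)-\epsilon_0^1-\epsilon_0^2-\sum_{i=1}^{m+1}\epsilon_i\ge0.
$$

So (2) holds, and $r\le\rho$. □

**Theorem 5.2** (ε-Strong duality theorem) *Let (RFP) be admissible, and let $\bar x$ be an $\epsilon$-solution. Then $(\mathrm{RFD})_k$ has a feasible point with $y=\bar x$ and*

$$
r=\frac\rho{\Gamma_k(C)}\ge\frac{\varphi(\bar x)-\epsilon}{\Gamma_k(C)}.
$$

*Conversely, if $1\le a<\Gamma_k(C)$, then some admissible problem over $C$ has dual value less than $\rho/a$.*

*Proof* Take a certificate of level $\rho/\Gamma_k(C)$. Then $L(\bar x)\ge0$ and $0\in\partial_{L(\bar x)}(L+\delta_C)(\bar x)$. All summands of $L$ are finite and convex. The sum rule for $\epsilon$-subdifferentials (see [1, Propositions 2.1 and 2.5]) therefore gives the constraints of $(\mathrm{RFD})_k$.

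For the converse, choose $a<a'<\Gamma_k(C)$ and a problem with no $k$-scenario certificate of level $\rho/a'$. Then $\rho>0$. Since $g>0$ on $C\times\mathcal V$, there is no such certificate of a higher level either. By the proof of Theorem 5.1, the dual value is at most $\rho/a'$. □

Thus $G(\gamma,k)$ is also the worst ratio of the primal value to the value of $(\mathrm{RFD})_k$, over admissible problems with $\rho>0$ and $\Gamma_1(C)\le\gamma$.

The error bound in $(\mathrm{RFD})_k$ is evaluated at the chosen scenarios. Conditions (12)–(14) of [1, Theorem 3.3] use the same inclusion with $k=1$, but replace that bound by

$$
\begin{gathered}
\max_{u\in\mathcal U}f(y,u)-r\min_{v\in\mathcal V}g(y,v)=\epsilon\min_{v\in\mathcal V}g(y,v),\\
\epsilon_0^1+\epsilon_0^2+\sum_{i=1}^{m+1}\epsilon_i-\epsilon\min_{v\in\mathcal V}g(y,v)\le\sum_{i=1}^m\lambda_ih_i(y,w_i).
\end{gathered}\tag{12}
$$

Remark 4.1 of [1] asks whether the dual formed from these conditions satisfies $\varphi(x)\ge r-\epsilon$ for all $x\in A$. The following example shows that it does not. It uses the problem of [1, Example 4.1].

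**Example 5.1** Let $C=\mathbb R_+$ and $\mathcal U=\mathcal V=\mathcal W_1=[1,2]$, and let

$$
f(x,u)=ux+1,\qquad g(x,v)=vx+2,\qquad h_1(x,w_1)=2w_1x-3.
$$

The data are affine in each argument and $x=0$ is strictly feasible. By [1, Propositions 2.6 and 2.7], the set (1) is closed and convex. We have

$$
A=[0,\tfrac34],\qquad\varphi(x)=\frac{2x+1}{x+2},\qquad\rho=\varphi(0)=\tfrac12.
$$

Let $0\le\epsilon<9/44$, and choose

$$
y=\tfrac34,\qquad r=\tfrac{10}{11}-\epsilon,\qquad u=w_1=1,\qquad v=1/r\in[1,2].
$$

Let $\lambda_1$ and all the error variables be zero. The inclusion holds because $u-rv=0$ and $0\in N_C^0(y)$. The two lines of (12) become

$$
\tfrac52-\tfrac{11}4r=\tfrac{11}4\epsilon,\qquad-\tfrac{11}4\epsilon\le0,
$$

and both are true. Nevertheless,

$$
r-\epsilon=\tfrac{10}{11}-2\epsilon>\tfrac12=\varphi(0).
$$

So $\epsilon$-weak duality fails, whether the equality in (12) is kept or relaxed to an inequality.

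The point $y$ is feasible but is not an $\epsilon$-solution. Hence the implication (ii) ⇒ (i) of [1, Theorem 3.3] also fails as stated; we have not used that theorem. The problem $(\mathrm{RFD})_1$ excludes this point, because $L(y)=1-2r<0$.
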